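# Complete optimality intervals for Normalized Cut clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimality interval for a clustering $\mathcal C$ is a ball around $\mathcal C$ that provably contains every clustering of no greater loss. Meilă and Zhang (2021) compute such intervals by convex relaxation, and leave open whether every stable clustering receives one. We answer this question for the Normalized Cut, for all graphs and any number $K$ of clusters. A polynomial time algorithm either certifies a proposed radius $\varepsilon$, or returns a clustering at distance $\Omega(\varepsilon)$ whose loss is larger by at most a factor $\alpha$. For small $\varepsilon$ the distance can be made $(1-\delta)\varepsilon$, for any fixed $\delta>0$. The factor $\alpha$ is always $O(\log n)$. It is $O(\sqrt{\log n})$, independently of $K$, when $\varepsilon$ and the cluster sizes are comparable, and it is constant on planar graphs. A clustering that is stable with slack of order $\sqrt{\log n}$ can also be found from the graph alone. Certification with a smaller order of slack would improve the Arora–Rao–Vazirani approximation of Sparsest Cut. By contrast, the original relaxation can fail on planar graphs even with slack of order $n$.

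## 1 Introduction

We study how to validate a partition of a graph without a model for the graph. Meilă and Zhang (2021) call a clustering *stable* if all clusterings that are at least as good lie close to it. Their Sublevel Set (SS) method proves stability by solving a convex program.

The method is sound, but when it returns no guarantee, the fault may lie either with the data or with the relaxation. Its authors state that they cannot show that all clusterable cases obtain guarantees. They also ask for a way to turn a failure into a *witness* of instability, and for a procedure that both finds and validates a clustering. This paper addresses these three problems for the Normalized Cut.

### 1.1 Framing the problem

**Stability with slack.** We call $\mathcal C$ *$(\alpha,\rho)$-stable* if every $K$-clustering with loss at most $\alpha\operatorname{Loss}(\mathcal C)$ is within distance $\rho$ of $\mathcal C$. We refer to $\alpha\ge1$ as the *slack*.

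**Completeness.** A validation method is *complete* at slack $\alpha$ if it certifies a radius comparable to $\rho$ for every $(\alpha,\rho)$-stable clustering. Informally, the main result is the following.

> **Completeness Theorem.** For any graph, clustering $\mathcal C$ and radius $\varepsilon$, one can efficiently either prove that $\varepsilon$ is an optimality interval for $\mathcal C$, or exhibit a clustering at distance of order $\varepsilon$ or more with loss at most $\alpha\operatorname{Loss}(\mathcal C)$. Here $\alpha=O(\log n)$ in general, and $\alpha=O(1)$ for planar graphs.

The proof shows that a clustering can be unstable in only two ways. Either new small clusters can be created cheaply, or a large volume of nodes can be moved cheaply. Each possibility has a semidefinite relaxation, and a feasible point of either relaxation can be rounded to a witness.

Section 2 contains the definitions and Section 3 the main result. Section 4 strengthens the SS problem itself and uses it to find stable clusterings. Section 5 gives lower bounds on the slack. Related work and a discussion follow in Sections 6 and 7. All proofs are in the Appendix.

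## 2 Preliminaries and definitions

**Graphs and the loss.** The graph $G$ has nodes $V=[n]$, symmetric edge weights $W_{ij}\ge0$, and node weights $w_i>0$ that sum to 1. For $S\subseteq V$, put
$$\operatorname{vol}S=\sum_{i\in S}w_i,\qquad \partial S=\sum_{i\in S,\,j\notin S}W_{ij},\qquad \phi(S)=\frac{\partial S}{\operatorname{vol}S}.$$
A $K$-clustering $\mathcal C=\{C_1,\dots,C_K\}$, with $K\ge2$, is a partition into nonempty sets. Its loss is $\operatorname{Loss}(\mathcal C)=\sum_a\phi(C_a)$. This is the Normalized Cut when $w$ is proportional to the degrees, and the Ratio Cut when $w$ is uniform. Loops enter no cut, so by adding loops one can make the degrees proportional to any given $w$.

We write $p_a=\operatorname{vol}C_a$ and order the clusters so that $p_{\max}=p_1\ge\dots\ge p_K=p_{\min}$. Node $i$ belongs to cluster $a(i)$. For $M\subseteq C_a$, let $\partial_aM$ be the weight of the edges between $M$ and $C_a\setminus M$. Finally, let
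$$\pi_j=p_2+\dots+p_{j+1},\qquad \pi_0=0.$$
The ordering gives $\pi_k\ge(k/j)\pi_j$ for $k\le j$.

**Distance between clusterings.** The earth mover's distance is
$$d^{EM}(\mathcal C,\mathcal C')=1-\max_\sigma\sum_a\operatorname{vol}(C_a\cap C'_{\sigma(a)}),$$
where $\sigma$ ranges over the permutations of $[K]$. For $l\ge\operatorname{Loss}(\mathcal C)$, define
$$R(l)=\max\{d^{EM}(\mathcal C,\mathcal C'):\ \operatorname{Loss}(\mathcal C')\le l\}.$$
An *optimality interval* (OI) at level $l$ is a proved upper bound on $R(l)$.

**Representing sets as matrices.** Let $Y$ be the Gram matrix of vectors $v_1,\dots,v_n$, and put $v_0=0$, $y_i=Y_{ii}$ and $d_{ij}=\|v_i-v_j\|^2$. Let $\mathcal Y$ be the convex cone of those $Y$ for which $d$ satisfies the triangle inequality on $V\cup\{0\}$. In this cone
$$Y_{ij}\ge0,\qquad |y_i-y_j|\le d_{ij}\le y_i+y_j .$$
Put $E(Y)=\sum_{i<j}W_{ij}d_{ij}$, and let $E_a(Y)$ be the same sum restricted to pairs in $C_a$. The cone contains $\mathbf 1_T\mathbf 1_T^\top$ for every set $T$, and $E(\mathbf 1_T\mathbf 1_T^\top)=\partial T$.

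**The rounding factor.** For $m\ge2$, let
$$\beta(m)=A_0\sqrt{\log n\cdot\log\min\{m,n\}},$$
where $A_0$ is a sufficiently large absolute constant. If $G$ excludes a fixed minor, for instance if it is planar, all results hold with $\beta(m)$ replaced by a constant that depends only on the minor.

Constants in $O(\cdot)$ are absolute. As is customary, we treat semidefinite programs as exactly solvable in polynomial time. The algorithms are randomized, always correct, and run in expected polynomial time.

## 3 Proving or refuting stability via convex relaxations

### 3.1 Two sources of instability

Call a nonempty set $T$ *small* if $\operatorname{vol}T\le0.9\,p_a$ for every cluster $C_a$ that it meets. A small set may straddle several clusters. The first source of instability is *birth*: small sets become clusters, and old clusters are merged to make room for them.

**Proposition 1.** *From disjoint small sets $T_1,\dots,T_j$, with $1\le j\le K-1$, one can construct a $K$-clustering $\mathcal C'$ such that*
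$$\operatorname{Loss}(\mathcal C')=O\Big(\operatorname{Loss}(\mathcal C)+\sum_k\phi(T_k)\Big),\qquad d^{EM}(\mathcal C,\mathcal C')\ge\tfrac1{10}\max\{p_2,\ \pi_j/38\}.$$

The second source is *drift*: nodes move between existing clusters.

**Proposition 2.** *From possibly empty sets $M_a\subseteq C_a$ with $\operatorname{vol}M_a\le0.9\,p_a$, one can construct a $K$-clustering $\mathcal C'$ such that*
$$\operatorname{Loss}(\mathcal C')=O\Big(\operatorname{Loss}(\mathcal C)+\frac{\partial_1M_1}{p_2+\operatorname{vol}M_1}+\sum_{a\ge2}\frac{\partial_aM_a}{p_a}\Big),$$
$$d^{EM}(\mathcal C,\mathcal C')\ge\sum_a\min\{\operatorname{vol}M_a,\ p_a-\operatorname{vol}M_a\}.$$

### 3.2 A convex program for each source

Fix $l\ge\operatorname{Loss}(\mathcal C)$ and $\varepsilon\in(0,1)$. Let $r$ be the least integer in $[1,K-1]$ with $\pi_r\ge\varepsilon/8$, and let $r=\infty$ if there is none. Put $q_a=p_a$ for $a\ge2$. The scales $s$ and the number $q_1$ are defined by cases.

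- If $r=1$, the scales are the numbers $s=2^k\varepsilon\le1$ with $k=0,1,\dots$, and $q_1=p_2$.
- If $r>1$, the scales are the numbers $s=2^k\varepsilon/8\le1$ with $k=0,1,\dots$, and $q_1=s$.

Consider the following feasibility problems in $Y\in\mathcal Y$, with constraints for all $i\in V$. The first is omitted when $r=\infty$.
$$(\mathrm{Birth})\qquad \sum_iw_iy_i=\frac r3,\qquad (Yw)_i\le\min\{1,\ \tfrac23p_{a(i)}y_i\},\qquad E(Y)\le4l.$$
$$(\mathrm{Drift}_s)\qquad \sum_iw_iy_i\ge s,\quad y_i\le1,\quad (Yw)_i\le\min\{2s,\ \tfrac23p_{a(i)}\}\,y_i,\quad \sum_a\frac{E_a(Y)}{q_a}\le4l.$$

These programs detect every form of instability.

**Proposition 3.** *If $R(l)>\varepsilon$, then $(\mathrm{Birth})$ or one of the programs $(\mathrm{Drift}_s)$ is feasible.*

### 3.3 The main result

The procedure is summarized below.

> **Input:** $G$, $\mathcal C$, $l\ge\operatorname{Loss}(\mathcal C)$, $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12]$.
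> 1. Solve $(\mathrm{Birth})$ and the $O(\log(2/\varepsilon))$ programs $(\mathrm{Drift}_s)$.
> 2. **If** all are infeasible, **then** report that $\varepsilon$ is an OI.
> 3. **Else** round a feasible point to sets, as in the Appendix, and return the clustering given by Proposition 1 or 2.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let*
$$m=2+p_{\max}/\varepsilon+\min\{K,\ \varepsilon/p_{\min}\}.$$
*On every input, the procedure runs in polynomial time and does one of two things.*

1. *It certifies that $R(l)\le\varepsilon$.*
2. *It returns a $K$-clustering $\mathcal C'$ with $\operatorname{Loss}(\mathcal C')\le O(\beta(m)/\delta)\,l$ and $d^{EM}(\mathcal C,\mathcal C')\ge c\,\varepsilon$. If $\varepsilon\le p_{\min}/10$, then moreover $d^{EM}(\mathcal C,\mathcal C')\ge(1-\delta)\varepsilon$.*

Stability rules out the second outcome, which gives completeness.

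**Corollary 5.** *There is an absolute constant $A$ such that the following holds. Let $\mathcal C$ be $(A\beta(m)/\delta,\rho)$-stable. Then the procedure certifies the radius $\varepsilon$ at level $\operatorname{Loss}(\mathcal C)$ if $\varepsilon>\rho/c$, and also if $\rho/(1-\delta)<\varepsilon\le p_{\min}/10$.*

For fixed $\delta$, the slack is at most $O(\log n)$, whatever $K$, $\varepsilon$ and the cluster sizes are. If $p_{\max}$, $p_{\min}$ and $\varepsilon$ are within constant factors of each other, it is $O(\sqrt{\log n})$ for every $K$. On planar graphs, such as four-neighbor pixel grids with arbitrary weights, it is constant.

## 4 The Sublevel Set problem with triangle inequalities

Let
$$\mathcal X_K=\Big\{Y\in\mathcal Y:\ Yw=\mathbf 1,\ \sum_iw_iy_i=K\Big\}.$$
This is the relaxation of Louis and Makarychev (2014). It contains $Y(\mathcal C)=\sum_a\mathbf 1_{C_a}\mathbf 1_{C_a}^\top/p_a$, and $E(Y(\mathcal C))=\operatorname{Loss}(\mathcal C)$. Define
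$$t(Y)=K-\sum_a\frac1{p_a}\sum_{i,j\in C_a}w_iw_jY_{ij},\qquad t^*=\max\{t(Y):\ Y\in\mathcal X_K,\ E(Y)\le\operatorname{Loss}(\mathcal C)\}.$$

If the triangle inequalities are weakened to $Y_{ij}\ge0$, then in the coordinates $X_{ij}=\sqrt{w_iw_j}\,Y_{ij}$ we obtain the relaxation of Xing and Jordan (2003). The maximization then becomes the SS problem of Meilă and Zhang, with $t^*=K-\kappa(\mathcal C)$ in their notation. They report the OI $t^*p_{\max}$ whenever it is at most $p_{\min}$.

With the triangle inequalities, a large value of $t^*$ always yields a witness.

**Theorem 6.** *Let $l\ge\operatorname{Loss}(\mathcal C)$, and let $Y\in\mathcal X_K$ satisfy $E(Y)\le l$ and $t(Y)>0$. In polynomial time one can round $Y$ to a $K$-clustering $\mathcal C'$ with*
$$d^{EM}(\mathcal C,\mathcal C')\ge\frac{p_2}{10},\qquad \operatorname{Loss}(\mathcal C')\le\frac{A_1\beta(3)\,l}{\min\{t(Y),1/2\}},$$
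*where $A_1$ is an absolute constant. In particular, if $\mathcal C$ is $(\alpha,\rho)$-stable with $\rho<p_2/10$ and $\alpha\ge2A_1\beta(3)$, then $t^*\le A_1\beta(3)/\alpha$.*

Here $\beta(3)=O(\sqrt{\log n})$ depends on neither $K$ nor the cluster sizes. The condition on $\rho$ involves the second largest cluster rather than the smallest.

Theorem 6 applies even when $\mathcal C$ is unknown, because it forces the minimizer of the relaxation to lie near $Y(\mathcal C)$.

**Theorem 7.** *There is an absolute constant $A_2$ such that the following holds. Suppose $G$ has an $(\alpha,\rho)$-stable $K$-clustering $\mathcal C$ with $\rho<p_2/10$ and $\alpha\ge A_2\beta(3)$. Given only $G$ and $K$, one can compute in polynomial time a $K$-clustering $\widehat{\mathcal C}$ with*
$$\operatorname{Loss}(\widehat{\mathcal C})\le80\min_{Y\in\mathcal X_K}E(Y).$$
*It is within distance $\rho$ of $\mathcal C$, and it is $(\alpha/80,2\rho)$-stable.*

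Corollary 5 can then be applied to $\widehat{\mathcal C}$. Hence, if a graph has a sufficiently stable clustering, one can both find and validate such a clustering.

## 5 How much slack is necessary?

For a weighted graph $H$ on $N$ nodes, the uniform Sparsest Cut value is
$$\sigma(H)=\min_{0<|S|<N}\frac{N\,\partial_HS}{|S|(N-|S|)}.$$

**Theorem 8.**

1. *Suppose a polynomial time test accepts every $(\alpha,\rho)$-stable 2-clustering with $p_1=p_2$, where $\rho>0$. Suppose also that it accepts no 2-clustering with $R(\operatorname{Loss}(\mathcal C))\ge1/4$. Then, given $H$ and $\eta>0$, one can distinguish $\sigma(H)\le\eta/2$ from $\sigma(H)\ge\alpha\eta/\rho$ in polynomial time.*
2. *For every $n\ge4$ there is a planar graph with a 2-clustering that has $p_1=p_2$ and is $(\alpha,10\alpha/(n-1))$-stable for all $\alpha\ge1$. On this graph, the SS problem without triangle inequalities returns a radius of at least $1/2$.*

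By Part 1, slack $o(\sqrt{\log n})$ at a constant radius would improve on the Sparsest Cut approximation of Arora, Rao and Vazirani (2009). A recent preprint (OpenAI, 2026) shows that this gap problem is NP-hard for every constant ratio. Given that result, no constant slack suffices on general graphs unless P = NP. Nothing else in this paper depends on the preprint.

The radius in Part 2 is vacuous, since any two 2-clusterings are within distance $1/2$. On planar graphs, the triangle inequalities therefore reduce the necessary slack from $\Omega(n)$ to a constant.

## 6 Related work

**Existing guarantees for graph clustering.** Meilă, Shortreed and Xu (2005) and Peng, Sun and Zanetti (2015) relate good partitions to the eigenvectors under eigenvalue conditions. Meilă and Zhang (2021) use semidefinite programming, and Ling and Strohmer (2020) certify exact optimality under a spectral proximity condition. These are sufficient conditions. Higher-order Cheeger inequalities, including the sharp one of Li (2026), give converses only with a square-root loss. We know of no earlier certificate for the Normalized Cut that is complete at polylogarithmic slack.

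**Other notions of stability.** Our notion is essentially the approximation stability of Balcan, Blum and Gupta (2013), who assume it in order to find clusterings. Ben-David (2015) argues that such assumptions should be efficiently testable. Theorem 4 is such a test, with a gap.

Makarychev, Makarychev and Vijayaraghavan (2014) connect the different notion of Bilu–Linial stability for Max Cut to the approximability of Sparsest Cut. Our pairing of upper and lower bounds follows their example. Oveis Gharan and Trevisan (2014) relate gaps between multiway expansion constants to partitions into expanders, with losses polynomial in $K$. For $K=2$, conclusions like that of Theorem 7 are accessible through the work of Andersen and Lang (2008) and Arora, Ge and Sinop (2013). The point of Theorem 7 is its uniformity in $K$.

**Rounding.** Lemma 9 in the Appendix is a known tool in a convenient form. Its proof is the orthogonal separator argument of Chlamtáč, Makarychev and Makarychev (2006), as used by Bansal et al. (2014) and Louis and Makarychev (2014). Our constraints on $Yw$ adapt the spreading constraints of the last two papers. The split into concentrated and spread-out cases in the proof of Theorem 6 is standard for Sparsest Cut. The new ingredients are the reduction of arbitrary instability to birth and drift, and the rounding relative to $\mathcal C$, which removes the dependence on $K$.

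## 7 Discussion

**What a failure means.** When the procedure issues no guarantee, it returns a competing clustering whose loss and distance can be checked directly. Since the procedure works at any level $l$, it gives upper and lower bounds on the whole function $R$.

**The choice of $K$.** Running the algorithm of Theorem 7 for each $K$ recovers every clustering that satisfies its hypothesis, to within that clustering's radius. The number of clusters need not be known in advance.

**Limitations.** The constants are large and have not been optimized, and we report no experiments. We do not prove that the factor $\sqrt{\log m}$ is necessary. Theorem 8 concerns certification only. It leaves open whether a stable partition into large clusters can be *found* at constant slack, a question that Balcan, Blum and Gupta raise for Sparsest Cut.

## Appendix: Proofs

We use two elementary facts.

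**(F1)** Suppose disjoint sets each have volume at most $B$, and total volume at least $x>0$. Then some subfamily has total volume in $[x,\max\{B,2x\}]$. Indeed, take a single set of volume at least $x$ if there is one, and otherwise add sets until the total reaches $x$.

**(F2)** Suppose $S_1,\dots,S_K$ partition $V$ and $\operatorname{vol}S_k\le\lambda\operatorname{vol}S_1$ for all $k$. Then $\phi(S_1)\le\lambda\sum_{k\ge2}\phi(S_k)$, because $\partial S_1\le\sum_{k\ge2}\partial S_k$.

In the next two lemmas $Y\in\mathcal Y$, and $B(i,\varrho)=\{j\in V:d_{ij}\le\varrho\}$.

**Lemma 9.** *Let $U\subseteq V$, $\varrho,b>0$ and $m\ge2$. Suppose that $\operatorname{vol}U\le mb$, and that $\operatorname{vol}(B(i,\varrho)\cap U)\le b$ for all $i\in U$. Then one can efficiently sample a partition of $U$ into parts of volume at most $1.2\,b$, which separates each edge $ij$ inside $U$ with probability at most $\beta(m)\,d_{ij}/\varrho$.*

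*Proof.* Parts of diameter at most $\varrho$ have volume at most $b$. Every $n$-point metric has an efficiently sampled partition into such parts, with separation probability $O(\log n)\,d_{ij}/\varrho$ (Bartal, 1996). This covers the case $m\ge n$.

For shortest path metrics of graphs excluding a fixed minor, the factor $O(\log n)$ can be replaced by a constant (Klein, Plotkin and Rao, 1993; Fakcharoenphol and Talwar, 2003). The shortest path metric of $G[U]$ with edge lengths $d_{ij}$ dominates $d$. This covers minor-free graphs.

Now let $m<n$. Every $n$-point metric of negative type, such as $d$, embeds in Euclidean space with distortion $\gamma=O(\sqrt{\log n})$ (Chang, Naor and Ren, 2024). An optimal embedding is computed by a semidefinite program. So take $f_i$ with $d_{ij}\le\|f_i-f_j\|\le\gamma d_{ij}$, and unit vectors $u_i$ with
$$\langle u_i,u_j\rangle=\exp(-\|f_i-f_j\|^2/\varrho^2).$$
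The angle $\theta_{ij}$ between $u_i$ and $u_j$ is $O(\gamma d_{ij}/\varrho)$. Also $\langle u_i,u_j\rangle<1/2$ whenever $d_{ij}>\varrho$.

Let $g$ be a standard Gaussian vector, $\tau^2=6\ln(10m)$, and $S=\{i\in U:\langle g,u_i\rangle\ge\tau\}$. Put $q=\bar\Phi(\tau)$, where $\bar\Phi$ is the normal tail. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, $d_{ij}>\varrho$ implies
$$P(i,j\in S)\le\bar\Phi(2\tau/\sqrt3)\le q\,e^{-\tau^2/6}=\frac q{10m}.$$
Given $i\in S$, the set $S\setminus B(i,\varrho)$ therefore has expected volume at most $b/10$. Replace $S$ by $\emptyset$ whenever $\operatorname{vol}S>1.2\,b$. By Markov's inequality we still have $P(i\in S)\ge q/2$.

Polar coordinates in the plane of $u_i$ and $u_j$ show that $S$ contains exactly one of $i,j$ with probability at most $(\theta_{ij}/\pi)e^{-\tau^2/2}=O(\tau q\,\theta_{ij})$.

Draw independent copies of $S$, and assign each node to the first copy containing it. This takes expected polynomial time, since $1/q$ is polynomial in $n$. Nodes $i$ and $j$ are separated with probability at most $O(\tau q\theta_{ij})/(q/2)=O(\tau\gamma d_{ij}/\varrho)$. $\square$

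Choose $\xi$ uniformly in $[0,1]$, and call the numbers $1.1^{k+\xi}$, $k\in\mathbb Z$, *levels*. The *band* at level $z$ is $V_z=\{i:z\le y_i<1.1z\}$. Let $z_i$ be the level of node $i$, with $z_i=0$ if $y_i=0$.

**Lemma 10.**

*(a) $\mathbb E\big[(z_i+z_j)\mathbf 1\{z_i\ne z_j\}\big]\le24\,d_{ij}$.*

*(b) For $i\in V_z$, we have $\operatorname{vol}(B(i,z/10)\cap V_z)\le1.1\,(Yw)_i/y_i$.*

*Proof.* (a) The claim is immediate if $y_i$ or $y_j$ is zero. Otherwise assume $x=y_i/y_j\ge1$. The levels differ with probability $\min\{1,\ln x/\ln1.1\}\le12(1-1/x)$. Since $z_i+z_j\le2y_i$, the expectation is at most $24(y_i-y_j)\le24d_{ij}$.

(b) For $j$ in this set,
$$Y_{ij}=\tfrac12(y_i+y_j-d_{ij})\ge\tfrac12(y_i+0.9z)\ge y_i/1.1 .$$
The other terms of $(Yw)_i$ are nonnegative. $\square$

**Proof of Proposition 1.** Keep the $j'=\lceil j/2\rceil$ sets whose intersections with $C_1$ have the least volume, and let $T$ be their union. Then $\operatorname{vol}(T\cap C_1)\le0.9p_1$. For $j=1$ this follows from smallness, and for $j\ge2$ from $j'/j\le2/3$. Smallness also gives
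$$\sum_a\frac{\operatorname{vol}(T\cap C_a)}{p_a}\le0.9\,j'.$$

Call $a$ *depleted* if $\operatorname{vol}(T\cap C_a)>0.95p_a$. The number $D$ of depleted indices is less than $18j'/19$. Hence $k=j'-D$ satisfies $k\ge1$ and $k\ge j/38$. Choose $J\subseteq[K]$ of size $j'+1$ that contains $1,\dots,k+1$ and all depleted indices. Let $\mathcal C'$ consist of

- the $j'$ kept sets,
- the set $Q=\bigcup_{a\in J}C_a\setminus T$, and
- the sets $C_a\setminus T$ for $a\notin J$.

These are $K$ nonempty sets that partition $V$.

For $a\in J$, every cluster of $\mathcal C'$ other than $Q$ meets $C_a$ in volume at most $0.9p_a$. Only one index can be matched to $Q$. Therefore $d^{EM}(\mathcal C,\mathcal C')\ge\pi_k/10$, which gives the distance bound.

For $a\notin J$ we have $\operatorname{vol}(C_a\setminus T)\ge p_a/20$. An edge leaving $C_a\setminus T$ either leaves $C_a$, or enters a kept set that meets $C_a$ and so has volume at most $p_a$. Hence
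$$\sum_{a\notin J}\phi(C_a\setminus T)\le20\Big(\operatorname{Loss}(\mathcal C)+\sum_{i\le j}\phi(T_i)\Big).$$
Finally, $\operatorname{vol}Q\ge p_1/10$ and all other clusters have volume at most $p_1$. So (F2) bounds $\phi(Q)$. $\square$

**Proof of Proposition 2.** Move $M_1$ to cluster 2, and move all other $M_a$ to cluster 1. The sets $M_a$ and $C_a\setminus M_a$ now lie in different clusters, which gives the distance bound.

We have $\operatorname{vol}C'_a\ge p_a/10$ for all $a$, and $\operatorname{vol}C'_2\ge(p_2+\operatorname{vol}M_1)/10$. For $a\ge3$, $\partial C'_a\le\partial C_a+\partial_aM_a$. Moreover,
$$\partial C_2'\le\partial C_2+\partial_2M_2+\partial C_1+\partial_1M_1,\qquad \partial C_1\le\sum_{a\ge2}\partial C_a\le p_2\operatorname{Loss}(\mathcal C).$$
These inequalities bound $\sum_{a\ge2}\phi(C_a')$ as required. Then (F2) with $\lambda=20$ bounds $\phi(C_1')$. $\square$

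**Proof of Proposition 3.** Let $\mathcal S$ be a $K$-clustering with loss at most $l$ and $d^{EM}(\mathcal C,\mathcal S)>\varepsilon$. Say that $a$ *survives* if some $S_a\in\mathcal S$ satisfies
$$\operatorname{vol}(S_a\cap C_a)>\tfrac23\max\{p_a,\operatorname{vol}S_a\}.$$
The partner $S_a$ is unique, and different survivors have different partners. For a survivor, put $M_a=C_a\setminus S_a$. Then
$$\operatorname{vol}M_a<p_a/3,\qquad \operatorname{vol}S_a<\tfrac32p_a,\qquad \partial_aM_a\le\partial S_a\le\tfrac32p_a\,\phi(S_a).\tag{1}$$
Let $u$ be the number of indices that do not survive.

*Case 1: $u\ge r$.* Divide each $S\in\mathcal S$ into pieces. Each $S\cap C_a$ with $p_a<\frac32\operatorname{vol}S$ is a piece, and the rest of $S$ forms one further piece. Give each piece $T\subseteq S$ the coefficient $z_T=1/\operatorname{vol}S$. The masses $z_T\operatorname{vol}T$ are at most 1 and sum to $K$.

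Discard the pieces $S\cap C_a$ with volume greater than $\frac23p_a$. For each $a$, at most one piece is discarded. If $a$ does not survive, that piece has mass at most $2/3$. The remaining mass is therefore at least
$$K-(K-u)-2u/3=u/3 .$$
Every remaining piece has volume at most $\frac23p_a$ for each $C_a$ that it meets. Hence $Y=\sum_Tz_T\mathbf 1_T\mathbf 1_T^\top$, summed over the remaining pieces, satisfies the constraints on $Yw$ in $(\mathrm{Birth})$.

Edges between clusters of $\mathcal S$ contribute at most $\operatorname{Loss}(\mathcal S)$ to $E(Y)$. An edge $ij$ between two pieces of the same $S$ joins different clusters $C_a,C_b$ with $\min\{p_a,p_b\}<\frac32\operatorname{vol}S$. It contributes at most
$$2W_{ij}/\operatorname{vol}S\le3W_{ij}(1/p_a+1/p_b).$$
So $E(Y)\le\operatorname{Loss}(\mathcal S)+3\operatorname{Loss}(\mathcal C)\le4l$. Scaling $Y$ down to mass $r/3$ gives a solution of $(\mathrm{Birth})$.

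In the other two cases we exhibit sets $M_a\subseteq C_a$ with $\operatorname{vol}M_a\le\frac23p_a$. We let $s$ be the scale with $s\le\sum_a\operatorname{vol}M_a<2s$. Then $Y=\sum_a\mathbf 1_{M_a}\mathbf 1_{M_a}^\top$ solves $(\mathrm{Drift}_s)$, provided that $\sum_a\partial_aM_a/q_a\le4l$.

*Case 2: $u<r=1$.* All indices survive, and $\sum_a\operatorname{vol}M_a\ge d^{EM}(\mathcal C,\mathcal S)>\varepsilon$. By (1),
$$\sum_{a\ge2}\frac{\partial_aM_a}{p_a}\le\tfrac32l,\qquad \partial_1M_1\le\partial S_1\le\sum_{a\ge2}\partial S_a\le\tfrac32p_2\,l .$$
The total cost is at most $3l$.

*Case 3: $u<r$ and $r>1$.* Now $p_2<\varepsilon/8$. The clusters $C_a$ with $a\ge2$ that do not survive have total volume at most $\pi_{\min\{u,K-1\}}<\varepsilon/8$.

If the sets $M_a$ of the survivors $a\ge2$ have total volume at least $\varepsilon/8$, use these sets alone. By (1) their cost is at most $\frac32l$.

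Otherwise, let $F$ be the set of nodes outside $C_1$ that lie in no $S_a\cap C_a$ with $a\ge2$ a survivor. Then $\operatorname{vol}F<\varepsilon/4$, and
$$\operatorname{vol}(S\setminus C_1)\le p_2+\operatorname{vol}F<3\varepsilon/8\qquad\text{for all }S\in\mathcal S.\tag{2}$$
Among the clusters of $\mathcal S$ that are not partners of survivors $a\ge2$, let $S^*$ have the largest intersection with $C_1$. Match $C_1$ to $S^*$, and match the survivors $a\ge2$ to their partners. This shows that $\operatorname{vol}(C_1\setminus S^*)>3\varepsilon/4$.

We next choose a union $M_1$ of cells $S\cap C_1$.

- If $\operatorname{vol}(S^*\cap C_1)\ge p_1/3$, take $M_1=C_1\setminus S^*$.
- Otherwise every cell has volume below $p_1/2$, since a partner $S_a$ with $a\ge2$ has $\operatorname{vol}(S_a\cap C_1)<\frac13\operatorname{vol}S_a<p_a/2$. By (F1), choose $M_1$ with volume in $[p_1/3,2p_1/3]$.

In both situations $\varepsilon/4<\operatorname{vol}M_1\le\frac23p_1$. Use this set alone, so that $s\ge\varepsilon/4$. By (2), each cluster $S$ that contributes a cell to $M_1$ has volume at most $2s+3\varepsilon/8<4s$. Summing over these clusters gives $\partial_1M_1\le\sum_S\partial S\le4sl=4q_1l$. $\square$

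**Proof of Theorem 4.** If all the programs are infeasible, Proposition 3 gives the first outcome. Otherwise let $Y$ be a feasible point, draw the bands of Lemma 10, and write $\beta=\beta(8m)=O(\beta(m))$. For a set $P$ inside a band, $z_P$ denotes the level of that band.

*Rounding $(\mathrm{Birth})$.* Note that $r\le m$. Divide each band $V_z$ into the following regions, and apply Lemma 9 to each region with $\varrho=z/10$. Lemma 10(b) supplies the required bound $b$ on the volumes of balls.

- Each $V_z\cap C_a$ with $p_a<2/z$ is a region. Take $b=1.1\cdot\frac23p_a$. The region has volume at most $2b$, and its parts have volume at most $0.88p_a$.
- The rest of $V_z$ is one region. Take $b=1.1/z$. The region has volume at most $r/(3z)\le mb$. Its parts have volume at most $1.32/z$, which is at most $0.66p_a$ for every $C_a$ that they meet.

Thus all parts $P$ are small, and
$$z_P\operatorname{vol}P\le2,\qquad \sum_Pz_P\operatorname{vol}P\ge r/3.3 .$$

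Let $\Lambda=\sum_Pz_P\,\partial P$. Three kinds of edges contribute to it.

- Edges between different levels contribute at most $24E(Y)$ in expectation.
- An edge between two regions of $V_z$ joins different clusters, one of which satisfies $2z<4/p_a$. These edges contribute at most $4\operatorname{Loss}(\mathcal C)$.
- Edges within regions contribute at most $20\beta E(Y)$ in expectation.

So $\mathbb E\Lambda=O(\beta l)$. Resample until $\Lambda$ is at most twice this bound.

Since $\Lambda=\sum_P(z_P\operatorname{vol}P)\,\phi(P)$, the parts with $\phi(P)>6.6\Lambda/r$ have total mass $\sum z_P\operatorname{vol}P$ at most $r/6.6$. The other parts have total mass at least $r/6.6$, so there are at least $j=\lceil r/14\rceil$ of them. Apply Proposition 1 to $j$ of these parts. The loss is $O(l+\Lambda)=O(\beta l)$. As $\pi_j\ge\pi_r/14\ge\varepsilon/112$, the distance is at least $10^{-5}\varepsilon$. The distance is also at least $p_2/10$, which is at least $\varepsilon$ when $\varepsilon\le p_{\min}/10$.

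*Rounding $(\mathrm{Drift}_s)$.* Apply Lemma 9 to each $V_z\cap C_a$, with $\varrho=z/10$ and $b=1.1\min\{2s,\frac23p_a\}$. This is permitted by Lemma 10(b) and the inequality $p_a\le8mb$. Each part $P\subseteq C_a$ has volume at most $\min\{3s,0.9p_a\}$.

Put $\operatorname{cost}(P)=\partial_aP/q_a$ and $\Lambda=\sum_Pz_P\operatorname{cost}(P)$. As before,
$$\mathbb E\Lambda\le(24+20\beta)\sum_aE_a(Y)/q_a=O(\beta l),$$
and we resample until $\Lambda$ is at most twice this bound.

Call $P$ *cheap* if $\operatorname{cost}(P)\le1.1\,\Lambda\operatorname{vol}P/(\delta s)$. On the union of the other parts,
$$\sum_iw_iy_i\le1.1\sum_Pz_P\operatorname{vol}P\le\delta s .$$
Since $y_i\le1$, the cheap parts have total volume at least $(1-\delta)s$. Any family of cheap parts with total volume at most $3s$ has total cost $O(\beta l/\delta)$. We select such a family and let $M_a$ be the union of its members inside $C_a$. Note that $\partial_aM_a/q_a$ is at most the total cost of those members.

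Suppose first that $\varepsilon\le p_{\min}/10$. Then $r=1$, $q_1=p_2$ and $s\ge\varepsilon$. If some cheap part has volume at least $(1-\delta)\varepsilon$, select it alone. Its complement in its cluster has volume at least $p_{\min}/10\ge\varepsilon$. Otherwise select parts with total volume in $[(1-\delta)\varepsilon,2\varepsilon]$. In either case, Proposition 2 gives loss $O(\beta l/\delta)$ and distance at least $(1-\delta)\varepsilon$.

For general $\varepsilon$, select in three steps.

1. By (F1), take cheap parts with total volume in $[s/2,3s]$.
2. In each $C_a$ where their volume exceeds $0.9p_a$, use (F1) to reduce it to a value in $[0.45p_a,0.9p_a]$.
3. Keep either the parts inside $C_1$ or those outside it, whichever have the larger total volume.

The remaining volume is at least $0.45s/4\ge s/9$. If $M_1\neq\emptyset$, then $q_1\le9(p_2+\operatorname{vol}M_1)$. Proposition 2 therefore gives loss $O(\beta l/\delta)$ and distance at least $s/81\ge\varepsilon/648$.

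The theorem follows with $c=10^{-5}$. $\square$

**Proof of Theorem 6.** The function $t$ is affine and vanishes at $Y(\mathcal C)$. Mixing $Y$ with $Y(\mathcal C)$, we may assume that $t=t(Y)\le1/2$. Put
$$\bar v_a=\frac1{p_a}\sum_{i\in C_a}w_iv_i,\qquad t_a=\sum_{i\in C_a}w_i\|v_i-\bar v_a\|^2 .$$
The constraints of $\mathcal X_K$ give
$$p_a\|\bar v_a\|^2\le1,\qquad \sum_at_a=\sum_a\big(1-p_a\|\bar v_a\|^2\big)=t,\qquad \sum_{i\in C_a}w_iy_i\le1+t_a\le\tfrac32.\tag{3}$$

Below we list polynomially many sets, each of them small or empty. Let $h\ge0$ be any number such that $\partial T\ge h\operatorname{vol}T$ for all listed sets. We show that $ht=O(\beta(3)\,l)$. It follows that some listed set is nonempty and has conductance $O(\beta(3)\,l/t)$. Proposition 1 with $j=1$ then gives the first claim, and the second claim is an immediate consequence.

*Long vectors.* Put $g_i=\max\{0,\,y_i-4/p_{a(i)}\}$, and list the sets
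$$T_\tau=\{i:\ 4/p_{a(i)}\le\tau<y_i\},\qquad\tau>0.$$
For $i\in T_\tau$, (3) gives $\|v_i-\bar v_{a(i)}\|^2\ge y_i/4>\tau/4$. Hence $\operatorname{vol}T_\tau\le4t/\tau\le p_a/2$ for every $C_a$ that meets $T_\tau$. Integrating over $\tau$,
$$h\sum_iw_ig_i\le\sum_{i<j}W_{ij}\Big(|y_i-y_j|+\Big|\frac4{p_{a(i)}}-\frac4{p_{a(j)}}\Big|\Big)\le5l.\tag{4}$$

Now fix $a$ with $t_a>0$. Let $D=2t_a/p_a$, which is the $w$-weighted mean of $d_{ij}$ over $C_a\times C_a$.

*A spread-out cluster.* Suppose that $\operatorname{vol}(B(i,D/8)\cap C_a)\le p_a/3$ for all $i\in C_a$. Apply Lemma 9 with $b=p_a/3$ and $m=3$. Resample until the edges separated inside $C_a$ have weight at most $16\beta(3)E_a(Y)/D$, and list the parts. Summing over the parts gives
$$hp_a\le\partial C_a+32\beta(3)E_a(Y)/D .$$
Multiplying by $D/2$ and using $t_a\le1$,
$$ht_a\le\phi(C_a)+16\beta(3)E_a(Y).\tag{5}$$

*A concentrated cluster.* Otherwise $\operatorname{vol}(B(o,D/8)\cap C_a)>p_a/3$ for some $o\in C_a$. Let $x$ be a weighted median of $d_{oi}$ on $C_a$, and put $f_i=d_{oi}-x$ for $i\in C_a$.

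By the triangle inequality, the mean of $d_{oi}$ is at least $D/2$. So the mean of $|f_i|$ is at least
$$\max\{D/2-x,\ (x-D/8)/3\}\ge3D/32 .$$
It follows that $\sum_{i\in C_a}w_i|f_i|\ge t_a/6$.

Each of the sets $\{f\le0\}$ and $\{f\ge0\}$ has volume at least $p_a/2$. By (3), each contains a node $j$ with $y_j\le3/p_a$. Since $|f_i-f_j|\le d_{ij}\le y_i+y_j$, we obtain $|f_i|\le g_i+7/p_a$.

List the sets $\{f>\tau\}$ and $\{f<-\tau\}$ for $0<\tau<7/p_a$. They have volume at most $p_a/2$. Their volumes integrate to $\sum_{i\in C_a}w_i\min\{|f_i|,7/p_a\}$, so integration over $\tau$ gives
$$h\Big(\frac{t_a}6-\sum_{i\in C_a}w_ig_i\Big)\le E_a(Y)+7\phi(C_a).\tag{6}$$

Summing (5) or (6) over the clusters and using (4) gives $ht=O(\beta(3)\,l)$. $\square$

**Proof of Theorem 7.** Let $Y$ minimize $E$ over $\mathcal X_K$. Call a node $o$ a *candidate* if $y_o\operatorname{vol}B(o,y_o/10)\ge1/2$. Choose a maximal family of candidates whose balls $B(o,y_o/5)$ are disjoint. We first show that this family has at least $K$ members.

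For $A_2$ large enough, Theorem 6 gives $t=t(Y)\le1/400$ with respect to the unknown $\mathcal C$. By (3), $1-t\le p_a\|\bar v_a\|^2\le1$. The sum $\sum_bp_b\langle\bar v_a,\bar v_b\rangle$ equals 1 and has nonnegative terms. Hence $\langle\bar v_a,\bar v_b\rangle\le t/\sqrt{p_ap_b}$ for $a\ne b$.

Choose $o_a\in C_a$ with $\|v_{o_a}-\bar v_a\|^2\le t/p_a$. Then
$$p_ay_{o_a}\ge(\sqrt{1-t}-\sqrt t)^2\ge0.9,\qquad \sum_{i\in C_a}w_id_{io_a}\le2t .$$
By Markov's inequality, $y_{o_a}\operatorname{vol}B(o_a,y_{o_a}/10)\ge0.9-20t\ge1/2$. So each $o_a$ is a candidate. Also, for $a\neq b$,
$$Y_{o_ao_b}\le\frac{2t+2\sqrt t}{\sqrt{p_ap_b}}\le0.06\,(y_{o_a}+y_{o_b}),\qquad\text{so}\qquad d_{o_ao_b}>\tfrac12(y_{o_a}+y_{o_b}).\tag{7}$$

Suppose that $B(o,y_o/5)$ meets $B(o_a,y_{o_a}/5)$. Then $y_o-y_{o_a}\le d_{oo_a}\le(y_o+y_{o_a})/5$. This implies $y_o\le\frac32y_{o_a}$, and hence $d_{oo_a}\le y_{o_a}/2$. By (7), each chosen ball meets the ball of at most one $o_a$. By maximality, the ball of every $o_a$ meets a chosen ball. So at least $K$ candidates were chosen.

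Keep $K$ of them. Around each kept $o$, take the ball with the smallest boundary among the radii in $[y_o/10,y_o/5]$. Its volume is at least $1/(2y_o)$. Averaging over the radius shows that its conductance is at most $20\sum W_{ij}d_{ij}$, where the sum runs over the edges with an endpoint in $B(o,y_o/5)$. Each edge is counted at most twice, so the conductances sum to at most $40E(Y)$.

Add all uncovered nodes to the ball of largest volume. By (F2), the resulting clustering has
$$\operatorname{Loss}(\widehat{\mathcal C})\le80E(Y)\le80\operatorname{Loss}(\mathcal C).$$
We may assume $\alpha\ge80$. The remaining claims then follow from the stability of $\mathcal C$ and the triangle inequality for $d^{EM}$. $\square$

**Proof of Theorem 8.** Rescaling $w$ multiplies all losses by the same factor, so we use unnormalized node weights. Give each node of $H$ weight 1. Add a hub of weight $N$, joined to every node of $H$ by an edge of weight $\eta$. Let $\mathcal C$ separate the hub from $H$. Then $p_1=p_2$ and $\operatorname{Loss}(\mathcal C)=2\eta$.

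Any 2-clustering consists of a nonempty $S\subseteq V(H)$ and its complement. With $x=|S|/N$, its distance from $\mathcal C$ is $(1-x)/2$, and its loss is
$$(\partial_HS+\eta|S|)\Big(\frac1{|S|}+\frac1{2N-|S|}\Big)\ge\sigma(H)(1-x).$$
So, when $\sigma(H)>0$, the clustering $\mathcal C$ is $(\alpha,\alpha\eta/\sigma(H))$-stable for every $\alpha\ge1$.

*Part 1.* If $\sigma(H)\ge\alpha\eta/\rho$, the test accepts. If $\sigma(H)\le\eta/2$, some $S$ with $x\le1/2$ has $\partial_HS\le\eta|S|/2$. Its loss is at most $\frac32\eta\cdot\frac43=2\eta$, and its distance is at least $1/4$. So the test rejects.

*Part 2.* Let $H$ be the cycle with $N=n-1$ unit edges, and let $\eta=80/N^2$. The resulting wheel is planar. Since $\sigma(H)\ge8/N$, the clustering $\mathcal C$ is $(\alpha,10\alpha/N)$-stable.

Set $Y_{ij}=1/(2N)$ if $i$ or $j$ is the hub. For $i,j$ on the cycle, with $\theta=2\pi(i-j)/N$, set
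$$Y_{ij}=\frac1{2N}+\frac{2\cos\theta+\cos2\theta}{3N}=\frac{(1+2\cos\theta)^2}{6N}.$$
This matrix is positive semidefinite and entrywise nonnegative, with $Yw=\mathbf 1$ and $\sum_iw_iy_i=2$. The corresponding $X$ satisfies $X\preceq I$ by the Perron–Frobenius theorem. So it belongs to the Xing–Jordan relaxation.

The spokes contribute $\eta$ to $E(Y)$, and the cycle contributes at most $8\pi^2/N^2<\eta$. Thus $E(Y)<\operatorname{Loss}(\mathcal C)$. On the other hand, $t(Y)=2-\frac12-\frac12=1$. The reported radius is therefore at least $1/2$. $\square$
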